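# Finding First-Order Nash Equilibria at a Near-Optimal Rate in Zero-Sum Games with Hidden Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian and Nikaido–Isoda methods solve certain nonconvex-nonconcave games by minimizing a merit function, at the price of squaring the condition number $\kappa$. We remove this price for smooth zero-sum games over closed convex sets that become strongly monotone once displacements are passed through an *unknown* 1-Lipschitz map. One example is an unconstrained objective that is strongly convex along a subspace and strongly concave along its orthogonal complement, where the subspace is unknown and unrelated to the two players.

For this class, a deterministic method that knows only the smoothness constant reduces the equilibrium residual by a factor $\epsilon$ with $O(\kappa\log^3(2\kappa)\log(1/\epsilon))$ first-order calls. A randomized variant uses no function values and needs $O(\kappa\log^2(2\kappa)\log(1/\epsilon))$ calls in expectation. Up to the powers of $\log\kappa$, both bounds match the known lower bound for quadratic objectives. For games that are only assumed to have a Lipschitz-stable equilibrium, our bound remains quadratic in $\kappa$.

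## 1 INTRODUCTION

We study first-order Nash equilibria (FNEs) of the game

$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are closed convex sets and $f$ is smooth, but need not be convex in $x$ or concave in $y$. Without further structure, this task requires exponentially many queries (Bernasconi et al., 2026).

One source of structure is monotonicity. If the game operator is $L$-Lipschitz and $\mu$-strongly monotone, the extragradient method halves the error in $O(\kappa)$ steps, where $\kappa=L/\mu$ (Tseng, 1995). It relies on knowing in which variables to descend and in which to ascend.

A second approach minimizes a merit function that vanishes at the FNEs, such as the Hamiltonian $\frac12\|\nabla f\|^2$ or the regularized Nikaido–Isoda (RNI) function of Tsaknakis and Hong (2021). This reaches games that are far from monotone. However, like passing to the normal equations, it replaces $\kappa$ by $\kappa^2$.

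For quadratic $f$ the merit function is convex, and momentum recovers the rate $\kappa$. For nonlinear $f$ convexity is lost: already for $f'(t)=2t+\sin t$, the Hamiltonian is nonconvex. What survives is a Polyak–Łojasiewicz (PL) inequality, which by itself does not permit acceleration (Yue et al., 2023). This leads to the question of this paper.

> *Can a merit-function method attain the rate of the extragradient method on nonlinear games, without knowing the geometry in which the game is monotone?*

### 1.1 Related Work

**Merit functions.** Abernethy et al. (2019) prove linear convergence of Hamiltonian gradient descent for unconstrained problems, including "sufficiently bilinear" ones. They use Hessian-vector products and a Lipschitz Hessian, and their bounds are at least quadratic in $\kappa$. Loizou et al. (2020) treat the stochastic case.

Raghunathan et al. (2019) introduce a gradient-based Nikaido–Isoda function. Tsaknakis and Hong (2021) use the RNI function to handle constraints. They prove approximate stationarity for it, and show that it is strongly convex for a class of unconstrained games with dominant coupling. Accelerated rates are known for bilinear and quadratic games (Azizian et al., 2020).

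**Relaxations of monotonicity.** The weak Minty and cohypomonotonicity conditions keep the players' own directions of descent and ascent and allow an error $\rho\|F\|^2$, where $F$ is the game operator (Diakonikolas et al., 2021; Cai et al., 2022). Alacaoglu et al. (2024) cover $\rho<1/L$. The games studied here can require $\rho\ge1/\mu$ in those conditions, as $f=\frac12(Lx_2^2-\mu x_1^2-Ly^2)$ shows.

**Acceleration without convexity.** Known results use quasar-convexity (Hinder et al., 2020; Wang and Wibisono, 2023) or a gradient aiming condition (Hermant, 2026). These relate the gradient to the direction of a minimizer. We assume no such relation for the merit function.

We borrow the following tools.

- The saddle envelope is taken from Grimmer et al. (2023).
- A bisection that makes momentum safe follows the idea of Hinder et al. (2020).
- Exponentially distributed momentum steps come from Even et al. (2021) and Zhang and Cutkosky (2024).
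- Momentum buffers with several damping rates appear in Lucas et al. (2019).

Our dyadic summation is in the spirit of the Rademacher–Menshov inequality.

### 1.2 Contributions

1. We introduce a two-sided RNI function with anchors, and a momentum method for it that runs on logarithmically many time scales.
2. For *every* smooth zero-sum game, we show that $K$ iterations produce pairs of points whose total monotonicity gap grows only like $\log K$. This holds simultaneously in all Lipschitz geometries (Theorem 1).
3. If the game is strongly monotone in one such geometry, we deduce a complexity of $O(\kappa\,\mathrm{polylog}(2\kappa)\log(1/\epsilon))$ (Theorems 2 and 3). The bound is independent of the dimension, allows constraints, and requires no second derivatives.

To our knowledge, a near-linear dependence on $\kappa$ was not known even for unconstrained nonlinear objectives that are strongly convex-concave along an unknown orthogonal splitting.

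## 2 PRELIMINARIES

Write $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^N$. Let $\Pi$ be the projection onto $\mathcal Z$ and $N_{\mathcal Z}$ its normal cone. Put

$$J=\mathrm{diag}(I,-I),\qquad F=J\nabla f=(\nabla_xf,-\nabla_yf).$$

Norms are Euclidean, and $O(\cdot)$ hides only absolute constants.

**Definition 1.** A *residual pair* is a pair $(z,w)$ with $z\in\mathcal Z$ and $w\in F(z)+N_{\mathcal Z}(z)$. The point $z$ is an *$\epsilon$-FNE* if it belongs to a residual pair with $\|w\|\le\epsilon$. A $0$-FNE is an FNE.

**Assumption 1.** The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex. The function $f$ is differentiable on a neighborhood of $\mathcal Z$, and $\nabla f$ is $L$-Lipschitz on $\mathcal Z$.

An *oracle call* consists of one projection and the evaluation of $f$ and $\nabla f$ at the projected point. Any $z\in\mathcal Z$ provides an initial residual pair through

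$$z^0=\Pi(z-F(z)/L),\qquad w^0=F(z^0)-F(z)+L(z-z^0).$$

**Assumption 2 (hidden strong monotonicity).** There are constants $\mu\in(0,L]$, $\rho\ge0$, $R\in(0,\infty]$ and a 1-Lipschitz map $B:\mathbb R^N\to\mathbb R^N$ with $B(0)=0$ such that

$$\langle w-w',B(z-z')\rangle+\rho\|w-w'\|^2\ \ge\ \mu\|z-z'\|^2\tag{2}$$

for all residual pairs $(z,w),(z',w')$ with $\|w\|,\|w'\|\le R$. We set $\kappa=L/\mu$.

The main case is $\rho=0$, $R=\infty$, in which $B=I$ gives ordinary strong monotonicity. The map $B$ may be nonlinear. None of $B,\mu,\rho,R$ is given to the algorithm.

**Example 1.** *Under Assumption 1, Assumption 2 holds with $R=\infty$ in the following cases.*

*(a) (Unknown splitting.) Let $x=(x',x'')$ and $y=(y',y'')$, where $x',y'$ are constrained to closed convex sets and $\zeta=(x'',y'')$ is free. Any block may be absent. Suppose the space of $\zeta$ is an orthogonal sum $U\oplus V$ such that $f$ is $\mu$-strongly convex in $(x',\zeta_U)$ and $\mu$-strongly concave in $(y',\zeta_V)$. Then (2) holds with $\rho=0$.*

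*(b) (Perturbed quadratic, unconstrained.) Let $f(z)=\frac12z^TAz+e(z)$, where $A$ is symmetric and $\nabla e$ is $\ell$-Lipschitz with $\ell<\sigma_{\min}(A)$. Then (2) holds with $\rho=0$ and $\mu=\sigma_{\min}(A)-\ell$.*

*(c) (Unknown change of variables, unconstrained.) Let $f(z)=f_0(Mz)$, where $f_0$ is $\mu_0$-strongly convex-concave and $M$ is invertible. Then (2) holds with $\rho=0$ and $\mu=\mu_0\sigma_{\min}^2(M)/\mathrm{cond}(M)$.*

*(d) (Stability alone.) Suppose all residual pairs satisfy $\|w-w'\|\ge\mu\|z-z'\|$, where $\mu\le L$. Then (2) holds with $B=0$ and $\rho=1/\mu$.*

*Case (d) includes every unconstrained $C^2$ game with $\sigma_{\min}(\nabla^2f)\ge\mu$ everywhere. Such a game also satisfies Assumption 2 with constants $(\mu/2,0,R)$ for some $R>0$.*

Case (b) contains $f=h(x)+x^TQy-g(y)$ with $Q$ square and arbitrary nonconvex $\ell$-smooth $h,g$, as soon as $\ell<\sigma_{\min}(Q)$. For comparison, the condition under which Tsaknakis and Hong (2021, Example 1) obtain a strongly convex RNI function requires $\ell<\sigma^2_{\min}(Q)/(12\sigma_{\max}(Q))$.

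Rescaling $f$ changes neither $\kappa$, nor $\rho L$, nor ratios of residuals. **From now on we normalize $L=1/4$**, so that $\mu=1/(4\kappa)$. The statements of Theorems 2 and 3 are invariant under this normalization.

## 3 A TWO-SIDED RNI FUNCTION WITH ANCHORS

We first absorb the constraints into the saddle envelope.

**Lemma 1.** *Suppose that Assumption 1 holds. For each $u\in\mathbb R^N$ there is a unique $p(u)\in\mathcal Z$ with $p(u)=\Pi(u-F(p(u)))$. Put*

$$w(u)=u-p(u),\qquad G(u)=Jw(u),\qquad \varphi(u)=f(p(u))+\tfrac12\langle w(u),Jw(u)\rangle .$$

*Then $u\mapsto(p(u),w(u))$ is a bijection onto the set of residual pairs. Moreover, $\nabla\varphi=G$ and $G$ is 1-Lipschitz.*

For $z,b\in\mathbb R^N$ define

$$W(z,b)=\max_{d\in\mathbb R^N}\ \big\{\varphi(z+d)-\varphi(z-d)-3\|d\|^2-2\langle b,d\rangle\big\}.\tag{3}$$

The function $W(\cdot,0)$ is an RNI gap for a game played between two copies of $\varphi$, whose players deviate from $z$ in opposite directions. It does not distinguish directions of positive curvature from directions of negative curvature. The vector $b$ will be an average of *anchors*.

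**Proposition 1.** *Suppose that Assumption 1 holds. The maximizer $d=d(z,b)$ in (3) is unique, and it is characterized by*

$$G(z+d)+G(z-d)=6d+2b.\tag{4}$$

*Let $g=g(z,b)=G(z+d)-G(z-d)$. Then, for all $h,c\in\mathbb R^N$:*

1. *$\|g\|\le2\|d\|$, $\ W(z,b)\ge2\|d\|^2$, and $\frac14\|G(z)\|^2\le W(z,0)\le\frac12\|G(z)\|^2$.*
2. *$-\|h\|^2\le W(z+h,b+c)-W(z,b)-\langle g,h\rangle+2\langle d,c\rangle\le\|h\|^2+\frac12\|c\|^2$.*
3. *Replacing $(z,b)$ by $(z+h,b+c)$ changes $d$ by at most $\frac12(\|h\|+\|c\|)$, and $g$ by at most $3(\|h\|+\|c\|)$.*

Thus $\nabla_zW=g$. The gradient of the merit function is a difference of two gradients of $\varphi$, taken at points whose displacement is $2d$. This is what connects it with (2).

The next lemma computes *exact* data at a nearby argument.

**Lemma 2.** *Suppose that Assumption 1 holds. Let $(z^0,w^0)$ be a known residual pair, and put $u^0=z^0+w^0$ and $r=\|w^0\|$. There is a procedure $\mathrm{Eval}(z,b,\delta)$ that returns:*

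- *a point $(z',b')$ with $\|z'-z\|+\|b'-b\|\le\delta$;*
- *the vectors $d'=d(z',b')$ and $g'=g(z',b')$;*
- *the two residual pairs $(p(z'\pm d'),w(z'\pm d'))$;*
- *a number within $\delta^2$ of $W(z,b)$.*

*It uses $O\big(\log(2+(\|z-u^0\|+\|b\|+r)/\delta)\big)$ oracle calls. Function values are needed only for the last item.*

## 4 ACCELERATED ALGORITHM AND ITS COMPLEXITY

The idea is the following. Suppose that $d$ stayed constant while we minimized $W$ by undamped momentum. The velocity would be proportional to the sum of the past gradients $g_k$, and conservation of energy would keep this sum bounded, with no need for convexity. By (2), however, each $g_k$ has a component of order $\mu\|d\|$ along one fixed unknown direction, apart from an error of order $\|g_k\|^2/\|d\|$. So $d$ could not remain large for more than about $\kappa$ steps.

In reality $d$ moves, and the unknown direction moves with it. We therefore track $d$ by anchors $a_1,\dots,a_m$ on dyadic time scales, and keep one momentum buffer $s_j$ per scale. Since

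$$W(z,\bar a)+\frac1m\sum_j\|a_j\|^2=\max_d\Big\{\varphi(z+d)-\varphi(z-d)-4\|d\|^2+\frac1m\sum_j\|d-a_j\|^2\Big\},$$

where $\bar a=\frac1m\sum_ja_j$, moving an anchor toward $d$ lowers the left-hand side. The motion of $d$ on every time scale is thus charged to a single potential.

> **Algorithm 1 (one pass).**
>
> *Input:* a residual pair $(z^0,w^0)$ with $r=\|w^0\|>0$, and $K=2^m$ with $m\ge1$.
>
> Set $\gamma_j=2^{-j}$, $\delta=r/(6K)$, $z_0=z^0+w^0$, and $a_j^0=s_j^0=0$ for $j=1,\dots,m$.
>
> For $k=0,\dots,K-1$:
>
> 1. Put $\bar a_k=\frac1m\sum_ja_j^k$ and $v_k=\frac1{8m}\sum_j(1-\gamma_j)s_j^k$.
> 2. Find $\tau_k\ge0$ such that $\tilde z_k=z_k-\tau_kv_k$ satisfies
> $$W(\tilde z_k,\bar a_k)+\langle g(\tilde z_k,\bar a_k),v_k\rangle\le W(z_k,\bar a_k)+\frac{r^2}{4K}.\tag{5}$$
> 3. Call $\mathrm{Eval}(\tilde z_k,\bar a_k,\delta)$ to obtain $d_k$, $g_k$ and residual pairs $(p_k^\pm,w_k^\pm)$.
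> 4. Set $z_{k+1}=\tilde z_k-\frac12g_k$ and, for every $j$,
> $$s_j^{k+1}=(1-\gamma_j)s_j^k+g_k,\qquad a_j^{k+1}=a_j^k+\gamma_j(d_k-a_j^k).$$
>
> *Output:* the pair $(p_k^+,w_k^+)$ with the smallest $\|w_k^+\|$.

> **Algorithm 2 (restarts).**
>
> Starting from the current residual pair, run Algorithm 1 with $K=2,4,8,\dots$ until the output has at most half the current residual norm. Make this output the current pair. Repeat until the residual norm is at most $\epsilon$.

**Lemma 3.** *Suppose that Assumption 1 holds, $W(z_k,\bar a_k)\le r^2$ and $\|v_k\|\le r/2$. Then a step $\tau_k\in[0,\ln(1+8K)]$ satisfying (5) can be found deterministically. The search makes $O(\log K)$ calls of $\mathrm{Eval}$, at points $(z_k-\tau v_k,\bar a_k)$ with $\tau$ in the same interval and with tolerance $\Theta(r/K^2)$.*

The central estimate does not use Assumption 2.

**Theorem 1.** *Suppose that Assumption 1 holds, with $L=1/4$. Algorithm 1, with the search of Lemma 3, uses $O(K\log^2K)$ oracle calls, and $\|w_k^\pm\|\le6r$ for all $k$. Moreover,*

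$$\sum_{k<K}\|g_k\|^2\le8r^2,\qquad \sum_{k<K}\|w_k^+\|^2\le50\sum_{k<K}\|d_k\|^2+r^2,\tag{6}$$

*and, simultaneously for all 1-Lipschitz maps $\xi:\mathbb R^N\to\mathbb R^N$ with $\xi(0)=0$,*

$$\sum_{k<K}\langle g_k,\xi(d_k)\rangle\ \le\ 48\,r^2\log_2K.\tag{7}$$

For gradient descent, the first bound in (6) and the Cauchy–Schwarz inequality give only $O(r^2\sqrt K)$ in (7). Replacing $\sqrt K$ by $\log K$ is what turns $\kappa^2$ into $\kappa\log\kappa$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $(z^0,w^0)$ be a residual pair with $6\|w^0\|\le R$. Put*

$$K_*=\kappa\,(\log_2(2\kappa)+\rho L).$$

*Then (1) has a unique FNE $z^*$. For $0<\epsilon\le\|w^0\|/2$, Algorithm 2 returns an $\epsilon$-FNE $z$ after*

$$O\Big(K_*\log^2(2K_*)\,\log\frac{\|w^0\|}{\epsilon}\Big)$$

*oracle calls, and $\|z-z^*\|\le(1/\mu+\sqrt{\rho/\mu})\,\epsilon$.*

*In particular, if $\rho L=O(1)$, as in Example 1(a)–(c), the cost is $O(\kappa\log^3(2\kappa)\log(\|w^0\|/\epsilon))$.*

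Appendix B shows that, when $R=\infty$, a random choice of $\tau_k$ dispenses with function values and saves one logarithm.

**Remark 1 (optimality).** Dereziński et al. (2026, Theorem 2.8) prove the following, for dimensions $N$ above a fixed polynomial in $\kappa$. A randomized algorithm that achieves $\|Az-b\|\le\|b\|/N$ with probability $5/6$, for all symmetric $A$ of condition number at most $\kappa$, needs $\Omega(\kappa\log N)$ products with $A$. The hard instances in their proof have spectrum in $[-\kappa,-1]\cup[1,\kappa]$.

The corresponding objectives $\frac12z^TAz-b^Tz$ belong to Example 1(b), and one product simulates one oracle call. So for $\rho=0$, the bound of Theorem 2 is optimal up to the factor $\log^3(2\kappa)$.

**Remark 2 (the gradient structure is essential).** For an orthogonal matrix $M$, the operator $F(z)=Mz-b$ satisfies (2) with $B=M$, $\rho=0$ and $\kappa=1$. Yet halving its residual with probability $2/3$ requires $\lceil N/2\rceil$ evaluations of $F$ in the worst case, for large $N$ (Dereziński et al., 2026, Theorem 1.2). Hence Theorem 2 has no analogue for general operators accessed through their values.

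**Remark 3 (adaptivity).** Theorem 2 can be applied afresh at every restart, with the best constants that are valid at the current residual level. For the $C^2$ games in Example 1(d), the cost of a halving is at most $O(\kappa^2\log^2(2\kappa))$ throughout. It drops automatically to $O(\kappa\log^3(2\kappa))$ once the residual is small enough.

## 5 CONCLUSION

In a smooth zero-sum game, not knowing the geometry in which the game is strongly monotone costs only logarithmic factors.

We do not resolve whether acceleration is possible under stability alone. In Example 1(d) our global bound is quadratic in $\kappa$, while the lower bound of Remark 1 is linear. The merely monotone case $\mu=0$ is not covered either.

## A PROOFS

Throughout, $\Delta$ denotes the difference of a quantity between two points.

### A.1 Preliminaries

**Proof of Example 1.**

(a) Let $S$ be the reflection that equals $+1$ on $(x',U)$ and $-1$ on $(y',V)$, and take $B=JS$. Strong convexity-concavity gives

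$$\langle\Delta F,B\Delta z\rangle=\langle S\Delta\nabla f,\Delta z\rangle\ge\mu\|\Delta z\|^2.$$

Normal vectors $n$ have no $\zeta$-component. The map $B$ preserves the $\zeta$-block and is the identity on $(x',y')$. Hence $\langle\Delta n,B\Delta z\rangle=\langle\Delta n,\Delta z\rangle\ge0$. Adding the two inequalities gives (2).

(b) Take $B=J\,\mathrm{sign}(A)$. Then

$$\langle\Delta F,B\Delta z\rangle=\langle|A|\Delta z,\Delta z\rangle+\langle\Delta\nabla e,\mathrm{sign}(A)\Delta z\rangle\ge(\sigma_{\min}(A)-\ell)\|\Delta z\|^2.$$

(c) Take $B=JM^{-1}JM/\mathrm{cond}(M)$, which has norm at most one. Since $\nabla f(z)=M^T\nabla f_0(Mz)$,

$$\mathrm{cond}(M)\,\langle\Delta F,B\Delta z\rangle=\langle J\Delta\nabla f_0,M\Delta z\rangle\ge\mu_0\|M\Delta z\|^2.$$

(d) The first claim is immediate. By Hadamard's theorem (Ortega and Rheinboldt, 1970, Theorem 5.3.10), a $C^1$ map of $\mathbb R^N$ whose Jacobian has an inverse of norm at most $1/\mu$ everywhere is a diffeomorphism. Its inverse is then $1/\mu$-Lipschitz, which proves the second claim.

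In that case, points with residual at most $R$ lie in the ball of radius $R/\mu$ around the FNE $z^*$. For small $R$, the Hessian is within $\mu/2$ of $A=\nabla^2f(z^*)$ on this ball, so the computation in (b) applies there. ∎

### A.2 A Two-Sided RNI Function with Anchors

**Proof of Lemma 1.** The map $p\mapsto\Pi(u-F(p))$ is a $\frac14$-contraction of $\mathcal Z$. A point $p$ is fixed exactly when $u-p\in F(p)+N_{\mathcal Z}(p)$. This gives existence, uniqueness and the bijection.

The normal cone is monotone, so $\langle\Delta w,\Delta p\rangle\ge-\frac14\|\Delta p\|^2$. Therefore

$$\|\Delta u\|^2=\|\Delta w+\Delta p\|^2\ge\|\Delta w\|^2+\tfrac12\|\Delta p\|^2.$$

Thus $G$ is 1-Lipschitz and $p$ is $\sqrt2$-Lipschitz.

The function $\Lambda_u(p)=f(p)+\frac12\langle u-p,J(u-p)\rangle$ is convex-concave on $\mathcal Z$. Its saddle point is $p(u)$, and its saddle value is $\varphi(u)$. Let $p=p(u)$, $p'=p(u+h)$ and $q=(p_x,p_y')$. Then

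$$\varphi(u+h)\le\Lambda_{u+h}(q)=\Lambda_u(q)+\langle J(u-q),h\rangle+\tfrac12\langle h,Jh\rangle\le\varphi(u)+\langle G(u),h\rangle+2\|h\|^2,$$

where we used the two saddle inequalities and $\|q-p\|\le\sqrt2\|h\|$. The choice $q=(p'_x,p_y)$ gives the matching lower bound, with $-2\|h\|^2$. Hence $\nabla\varphi=G$. ∎

**Proof of Proposition 1.** Let $\Phi(z,d)=\varphi(z+d)-\varphi(z-d)$. Its partial gradients are

$$\nabla_z\Phi=G(z+d)-G(z-d),\qquad \nabla_d\Phi=G(z+d)+G(z-d).$$

By Lemma 1 and the parallelogram law, $\nabla\Phi$ is 2-Lipschitz. So the objective in (3) is 4-strongly concave in $d$, and (4) is its optimality condition.

1. The bound on $g$ is the Lipschitz property of $G$. The objective vanishes at $d=0$, so strong concavity gives $W\ge2\|d\|^2$. The bounds on $W(z,0)$ follow by maximizing over $d$, using $|\Phi(z,d)-2\langle G(z),d\rangle|\le\|d\|^2$.

2. For the lower bound, evaluate the objective for $(z+h,b+c)$ at the old maximizer $d$. For the upper bound, evaluate it at an arbitrary point $d+e$. By smoothness of $\Phi$ and (4), the value is at most
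$$W(z,b)+\langle g,h\rangle-2\langle d,c\rangle+\|h\|^2-2\|e\|^2-2\langle c,e\rangle .$$
The last two terms add up to at most $\frac12\|c\|^2$.

3. Subtracting (4) at the two arguments gives $6\|\Delta d\|\le2\|c\|+2\|h\|+2\|\Delta d\|$, which is the first claim. The second follows from $\|\Delta g\|\le2\|h\|+2\|\Delta d\|$. ∎

**Proof of Lemma 2.** Start from $p_+=p_-=z^0$ and iterate the map $(p_+,p_-)\mapsto(q_+,q_-)$ given by

$$d=\tfrac16\big(J(2z-p_+-p_-)-2b\big),\qquad q_\pm=\Pi\big(z\pm d-F(p_\pm)\big).$$

The map $(p_+,p_-)\mapsto(d,-d)$ is $\frac13$-Lipschitz. So the iteration contracts $\mathcal Z^2$ with factor $\frac13+\frac14=\frac7{12}$.

Let $\eta=\|(q_+-p_+,q_--p_-)\|$, and stop as soon as $\eta\le\delta/2$. Since $z^0=\Pi(u^0-F(z^0))$, the first iteration has

$$\eta\le\sqrt2\,(\|z-u^0\|+\|d\|)\le2(\|z-u^0\|+\|b\|+r).$$

This proves the bound on the number of calls.

At termination, put $u_\pm=z\pm d-F(p_\pm)+F(q_\pm)$. Then $q_\pm=\Pi(u_\pm-F(q_\pm))$, so $q_\pm=p(u_\pm)$. Hence $w(u_\pm)$, $G(u_\pm)$ and $\varphi(u_\pm)$ are known exactly. Define

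$$z'=\tfrac12(u_++u_-),\qquad d'=\tfrac12(u_+-u_-),\qquad b'=\tfrac12\big(J(2z'-q_+-q_-)-6d'\big).$$

Equation (4) holds for $(z',b',d')$. So $d'=d(z',b')$, and both $g'$ and $W(z',b')$ are known exactly.

We have $\|z'-z\|\le\eta/4$ and $\|d'-d\|\le\eta/4$. Comparing the formula for $b'$ with $2b=J(2z-p_+-p_-)-6d$ gives

$$2\|b'-b\|\le\big(\tfrac12+\sqrt2+\tfrac32\big)\eta .$$

Thus $\|z'-z\|+\|b'-b\|\le2\eta\le\delta$.

Finally, by Proposition 1(2), the number $W(z',b')+\langle g',z-z'\rangle-2\langle d',b-b'\rangle$ is within $\delta^2$ of $W(z,b)$. ∎

### A.3 Accelerated Algorithm and Its Complexity

**Proof of Lemma 3.** Let $\psi(\tau)=r^{-2}W(z_k-\tau v_k,\bar a_k)$ and $\nu=1/(4K)$. Condition (5) reads

$$\psi(\tau)-\psi'(\tau)\le\psi(0)+\nu .$$

By Proposition 1 and the hypotheses, $\psi\ge0$, $\psi(0)\le1$, $|\psi'(0)|\le1$, and $\psi'$ is 1-Lipschitz. Put

$$\chi(\tau)=e^{-\tau}\big(\psi(0)-\psi(\tau)+\nu/2\big),\qquad T=\ln(1+8K),\qquad\sigma=e^{-T}\nu/2 .$$

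We have $\chi'=e^{-\tau}(\psi-\psi'-\psi(0)-\nu/2)$. So it suffices to find $\tau\in[0,T]$ with $\chi'(\tau)\le\sigma$.

Two facts make this possible. First,

$$\chi(T)\le e^{-T}(1+\nu/2)=\nu/2=\chi(0).$$

Second, $|\psi'(\tau)|\le1+\tau$ and $|\psi(\tau)-\psi(0)|\le\tau+\tau^2/2$. Hence, almost everywhere,

$$|\chi''(\tau)|\le e^{-\tau}(4+3\tau+\tau^2/2)\le4 .$$

Let $n$ be the least integer with $\lambda:=2^{-n}T\le\sigma/8$, and set $\theta=\sigma\lambda/8$. Then $n=O(\log K)$ and $\theta=\Theta(K^{-4})$. By Lemma 2, a tolerance of order $r/K^2$ suffices to compute values of $\chi$ with error at most $\theta$.

Bisect $[0,T]$ a total of $n$ times. Store each computed value, and always keep the half on which the computed increment is smaller. The computed increment on the final interval is at most $2^{-n}\cdot2\theta$, so the true increment is at most $4\theta$.

By the mean value theorem, $\chi'\le4\theta/\lambda=\sigma/2$ somewhere in that interval. At its left endpoint, therefore, $\chi'\le\sigma/2+4\lambda\le\sigma$. ∎

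**Notation 1.** For the iterates of Algorithm 1, let $g_k^\circ=g(\tilde z_k,\bar a_k)$, $d_k^\circ=d(\tilde z_k,\bar a_k)$ and $e_j^k=\|d_k-a_j^k\|$. Define

$$E_k=W(z_k,\bar a_k)+\frac1m\sum_j\|a_j^k\|^2+\frac1{16m}\sum_j\|s_j^k\|^2,$$

$$D_k=\frac18\|g_k\|^2+\frac1m\sum_j\gamma_j(e_j^k)^2+\frac1{32m}\sum_j\gamma_j\|s_j^k\|^2 .$$

By Lemma 2 and Proposition 1(3), $\|g_k-g_k^\circ\|\le3\delta$ and $\|d_k-d_k^\circ\|\le\delta/2$.

**Proof of Theorem 1.**

*Step 1 – One iteration.* Fix $k$ and omit it from the notation. Let $\alpha_j=\gamma_j(d-a_j)$, and let $\bar\alpha$ be their mean. Apply Proposition 1(2) with $h=-g/2$ and $c=\bar\alpha$, and use $\|\bar\alpha\|^2\le\frac1m\sum_j\|\alpha_j\|^2$. The update in line 4 then changes $W+\frac1m\sum_j\|a_j\|^2$, measured from the point $\tilde z$, by at most

$$
\begin{aligned}
&-\tfrac12\langle g^\circ,g\rangle+\tfrac14\|g\|^2+\frac1m\sum_j\Big(2\langle a_j-d^\circ,\alpha_j\rangle+\tfrac32\|\alpha_j\|^2\Big)\\
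&\quad\overset{(a)}{\le}-\tfrac14\|g\|^2+\tfrac32\delta\|g\|+\frac1m\sum_j\gamma_j\Big(-\tfrac54e_j^2+\delta e_j\Big)\\
&\quad\overset{(b)}{\le}-\tfrac3{16}\|g\|^2-\frac1m\sum_j\gamma_je_j^2+10\delta^2 .
\end{aligned}
$$

Here (a) uses the error bounds in Notation 1 and $\gamma_j\le\frac12$. Inequality (b) uses $\frac32\delta\|g\|\le\frac1{16}\|g\|^2+9\delta^2$, $\delta e_j\le\frac14e_j^2+\delta^2$ and $\sum_j\gamma_j\le1$.

Since $(1-\gamma_j)^2\le1-\gamma_j$, the last term of $E$ changes by at most

$$-\frac1{16m}\sum_j\gamma_j\|s_j\|^2+\langle v,g\rangle+\frac1{16}\|g\|^2 .$$

Next, $3\delta\|s_j\|\le\frac14\gamma_j\|s_j\|^2+9\delta^2/\gamma_j$ and $\sum_j1/\gamma_j\le2K$. Therefore

$$\langle v,g\rangle\le\langle v,g^\circ\rangle+\frac{3\delta}{8m}\sum_j\|s_j\|\le\langle v,g^\circ\rangle+\frac1{32m}\sum_j\gamma_j\|s_j\|^2+\frac94K\delta^2 .$$

For $K\ge2$ we have $(10+\frac94K)\delta^2\le r^2/(4K)$. Adding the estimates shows that, for *any* choice of $\tau_k$,

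$$E_{k+1}+D_k\le E_k+\big[W(\tilde z_k,\bar a_k)+\langle g_k^\circ,v_k\rangle-W(z_k,\bar a_k)\big]+\frac{r^2}{4K}.\tag{8}$$

*Step 2 – Energy bounds and cost.* By Proposition 1(1), all terms of $E_k$ are nonnegative and $E_0=W(z_0,0)\le r^2/2$. The Cauchy–Schwarz inequality gives $\|v_k\|\le\frac12\sqrt{E_k}$.

Thus, whenever $E_k\le r^2$, Lemma 3 applies and the bracket in (8) is at most $r^2/(4K)$. By induction,

$$E_k+\sum_{i<k}D_i\le r^2\qquad(0\le k\le K).\tag{9}$$

This contains the first bound in (6). It also gives $\|\bar a_k\|\le r$ and $\|g_k\|\le\sqrt8\,r$.

Every call of Eval therefore has its first argument within $O(rK\log K)$ of $z_0$, and costs $O(\log K)$ oracle calls. There are $O(K\log K)$ such calls.

*Step 3 – Residuals.* Let $b'_k$ be the second argument returned by Eval. By (4), $Jw_k^\pm=3d_k+b_k'\pm\frac12g_k$. Since $\|g_k\|\le2\|d_k\|$,

$$\|w_k^\pm\|\le4\|d_k\|+\|\bar a_k\|+\delta.\tag{10}$$

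Write $\widetilde W=W(\tilde z_k,\bar a_k)$. By Proposition 1(1), $\|g_k^\circ\|^2\le2\widetilde W$. Then (5) and (9) give

$$\widetilde W\le\tfrac98r^2+\tfrac r2\sqrt{2\widetilde W}\le\tfrac98r^2+\tfrac12\widetilde W+\tfrac14r^2 .$$

So $\widetilde W\le\frac{11}4r^2$ and $\|d_k^\circ\|\le1.18\,r$. With $\delta\le r/12$, inequality (10) yields $\|w_k^\pm\|\le6r$.

By convexity, $\|a_j^{k+1}\|^2\le(1-\gamma_j)\|a_j^k\|^2+\gamma_j\|d_k\|^2$. Summing over $k$ and using $a_j^0=0$ gives $\sum_{k<K}\|a_j^k\|^2\le\sum_{k<K}\|d_k\|^2$. The same bound then holds for $\bar a_k$. Together with (10),

$$\Big(\sum_{k<K}\|w_k^+\|^2\Big)^{1/2}\le5\Big(\sum_{k<K}\|d_k\|^2\Big)^{1/2}+\sqrt K\,\delta ,$$

which implies the second bound in (6).

*Step 4 – Summation over time scales.* For $j\le m$ define

$$X_j^2=\sum_{k<K}\gamma_j\|s_j^k\|^2,\qquad Y_j^2=\sum_{k<K}\gamma_j(e_j^k)^2,$$

and put $Y_{m+1}^2=\gamma_m\sum_{k<K}\|a_m^k\|^2$. By (9) and $\gamma_m=1/K$,

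$$
\begin{gathered}
\sum_{j\le m}X_j^2\le32mr^2,\qquad\sum_{j\le m}Y_j^2\le mr^2,\qquad Y_{m+1}^2\le mr^2,\\
\sum_j\|s_j^K\|^2\le16mr^2,\qquad\sum_j\|a_j^{K-1}\|^2\le mr^2 .
\end{gathered}\tag{11}
$$

Fix $\xi$. Set $a_{m+1}^k=0$ and $c_j^k=\xi(a_j^k)-\xi(a_{j+1}^k)$. Since $\xi(0)=0$,

$$\xi(d_k)=\big[\xi(d_k)-\xi(a_1^k)\big]+\sum_{j=1}^mc_j^k .$$

The bracketed term contributes to (7) at most

$$\sum_{k<K}\|g_k\|\,e_1^k\le\sqrt8\,r\cdot\sqrt2\,Y_1\le4\sqrt m\,r^2 .$$

For the term $c_j^k$ we use the buffer on the same time scale. Substitute $g_k=s_j^{k+1}-s_j^k+\gamma_js_j^k$ and sum by parts, using $s_j^0=0$:

$$\sum_{k<K}\langle g_k,c_j^k\rangle=\langle s_j^K,c_j^{K-1}\rangle-\sum_{k=1}^{K-1}\langle s_j^k,c_j^k-c_j^{k-1}\rangle+\gamma_j\sum_{k<K}\langle s_j^k,c_j^k\rangle.\tag{12}$$

For $j<m$, the Lipschitz property of $\xi$ gives

$$\|c_j^k-c_j^{k-1}\|\le\gamma_je_j^{k-1}+\gamma_{j+1}e_{j+1}^{k-1},\qquad\|c_j^k\|\le e_j^k+e_{j+1}^k .$$

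Since $\gamma_j=2\gamma_{j+1}$, the Cauchy–Schwarz inequality bounds the two sums in (12) by $X_j(Y_j+Y_{j+1}/\sqrt2)$ and $X_j(Y_j+\sqrt2\,Y_{j+1})$, respectively.

For $j=m$ we have $\|c_m^k-c_m^{k-1}\|\le\gamma_me_m^{k-1}$ and $\|c_m^k\|\le\|a_m^k\|$. The two sums are then bounded by $X_mY_m$ and $X_mY_{m+1}$.

In all cases their total is at most $X_j(2Y_j+3Y_{j+1})$, and by (11),

$$\sum_{j\le m}X_j(2Y_j+3Y_{j+1})\le\sqrt{32m}\,\big(2\sqrt m+3\sqrt{2m}\big)r^2\le36\,mr^2 .$$

By (11) again, the boundary terms in (12) add up to at most

$$\sum_j\|s_j^K\|\big(\|a_j^{K-1}\|+\|a_{j+1}^{K-1}\|\big)\le8mr^2 .$$

The three contributions total at most $48mr^2$, and none of the bounds depends on $\xi$. This proves (7). ∎

**Proof of Theorem 2.** Consider a pass of Algorithm 1 with $r\le\|w^0\|$. By Theorem 1, $\|w_k^\pm\|\le6r\le R$, so (2) applies to the two pairs returned at iteration $k$. They satisfy

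$$w_k^+-w_k^-=Jg_k,\qquad p_k^+-p_k^-=2d_k-Jg_k .$$

Consequently,

$$
\begin{aligned}
\langle Jg_k,B(2d_k)\rangle&\overset{(a)}{\ge}\langle Jg_k,B(p_k^+-p_k^-)\rangle-\|g_k\|^2\\
&\overset{(b)}{\ge}\mu\|2d_k-Jg_k\|^2-(\rho+1)\|g_k\|^2\\
&\overset{(c)}{\ge}2\mu\|d_k\|^2-(\rho+1+\mu)\|g_k\|^2 .
\end{aligned}
$$

Here (a) is the Lipschitz property of $B$, (b) is (2), and (c) uses $\|s-t\|^2\ge\frac12\|s\|^2-\|t\|^2$.

The map $\xi(d)=\frac12JB(2d)$ is 1-Lipschitz and vanishes at $0$. Recalling that $L=1/4$ and $\mu=1/(4\kappa)$, we obtain

$$\frac{\|d_k\|^2}{4\kappa}\le\langle g_k,\xi(d_k)\rangle+(2\rho L+1)\|g_k\|^2.\tag{13}$$

Summing (13) and applying (6) and (7) gives $\sum_{k<K}\|d_k\|^2\le224\,\kappa(m+\rho L)r^2$. By the second bound in (6),

$$\min_{k<K}\|w_k^+\|^2\le\frac{2^{14}\,\kappa\,(\log_2K+\rho L)}{K}\,r^2.\tag{14}$$

The right-hand side is at most $r^2/4$ for all $K\ge CK_*$, where $C$ is an absolute constant. Because $K$ is doubled, one halving of the residual costs $O(K_*\log^2(2K_*))$ calls. At most $\lceil\log_2(\|w^0\|/\epsilon)\rceil$ halvings are needed.

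Finally, (2) gives $\mu\|\Delta z\|^2\le\|\Delta w\|\|\Delta z\|+\rho\|\Delta w\|^2$, and hence

$$\|\Delta z\|\le\big(1/\mu+\sqrt{\rho/\mu}\big)\|\Delta w\|$$

for pairs with residual at most $R$. If the restarts are continued indefinitely, their points therefore form a Cauchy sequence, unless a zero residual is reached first. The set of residual pairs is closed, so the limit is an FNE. The same inequality gives uniqueness and the distance bound. ∎

## B EXTENSION TO GRADIENT-ONLY ORACLES

Function values enter only through the search in line 2 of Algorithm 1. They can be avoided by enforcing (5) in expectation.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $R=\infty$. In line 2 of Algorithm 1, draw $\tau_k$ independently from the exponential distribution with mean one. For $0<\epsilon\le\|w^0\|/2$, Algorithm 2 then returns an $\epsilon$-FNE almost surely. It uses only gradients and projections, and its expected number of calls is*

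$$O\Big(K_*\log(2K_*)\,\log\frac{\|w^0\|}{\epsilon}\Big).$$

*For $\rho L=O(1)$, this is $O(\kappa\log^2(2\kappa)\log(\|w^0\|/\epsilon))$.*

**Proof.** The maps $d$ and $g$ are Lipschitz, $W$ grows at most quadratically, and the $\tau_k$ have all moments. So every expectation below is finite.

Condition on the iterations before $k$, and let $\psi(\tau)=W(z_k-\tau v_k,\bar a_k)$. Then

$$\mathbb E\big[\psi(\tau_k)-\psi'(\tau_k)\big]=-\int_0^\infty\big(e^{-\tau}\psi(\tau)\big)'\,d\tau=\psi(0).$$

Thus the bracket in (8) has conditional mean zero. It follows that (9), (11) and the first bound in (6) hold in expectation.

The second bound in (6) and inequality (13) hold on every sample path, the latter because $R=\infty$. Step 4 of the proof of Theorem 1 bounds the left side of (7), on every path, by sums of products of square roots of the quantities in (11) and of $\sum_k\|g_k\|^2$. The Cauchy–Schwarz inequality for expectations therefore gives (7) in expectation. Hence (14) holds in expectation as well.

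By Markov's inequality, every pass with $K\ge K_0$ fails to halve the residual with probability at most $1/8$, where $K_0=O(K_*)$ is a suitable power of two.

Since $\tau_k$ is independent of $v_k$, we have $\mathbb E[\tau_k\|v_k\|]\le r/2$. Also $\mathbb E\|g_k\|\le\sqrt8\,r$ and $\mathbb E\|\bar a_k\|\le r$. So $\mathbb E\|\tilde z_k-z_0\|=O(Kr)$. By Lemma 2 and the concavity of the logarithm, a pass costs $O(K\log K)$ calls in expectation.

Passes from the same starting pair are independent. The expected cost of one halving is therefore at most

$$O(K_0\log K_0)+\sum_{i\ge0}8^{-i}\,O\big(2^iK_0\log(2^iK_0)\big)=O\big(K_*\log(2K_*)\big).$$

Summing over at most $\lceil\log_2(\|w^0\|/\epsilon)\rceil$ halvings proves the bound, and with it almost sure termination. ∎
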